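\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C^+}
\newcommand{\ov}{\overline}

\title{Local tail equivalence for free infinitely divisible laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a free infinitely divisible law on the real line with L\'evy measure $\nu$, and let $f$ be regularly varying and integrable at infinity. We prove that $\mu$ is asymptotic to $f(x)\,dx$ on intervals of length of order $h(x)$ if and only if $\nu$ is asymptotic to $f(x)\,dx$ on intervals of length of order $h(x)+x^2f(x)$. Here $h$ is either zero, or regularly varying with $h(x)=O(x)$. The choice $h(x)=x$ gives the known tail equivalence, while $h=0$ gives a necessary and sufficient condition for the density of $\mu$ to be regularly varying. After an explicit shift, the equivalence extends to functions $f$ and $h$ satisfying an asymptotic continuity condition, which allows lognormal, Weibull and Gaussian densities. In the regularly varying case, the same local condition on $\nu$ yields a second order formula for the difference of the two tails.
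\end{abstract}
\maketitle

\section{Introduction}

When a large square Wishart matrix is multiplied by an independent Hermitian matrix with limiting spectral distribution $\rho$, the eigenvalues of the product are described by $m\boxtimes\rho$, where $m$ is the Marchenko--Pastur law. The tail of $m\boxtimes\rho$ gives the proportion of eigenvalues above a high level $x$. A histogram of the eigenvalues records something finer, namely the mass of short intervals near $x$, and in the limit the density. This density exists away from the origin even if $\rho$ is discrete (\citealp{SC}). One would like to know which features of $\rho$ determine its decay. Since $m\boxtimes\rho$ is free infinitely divisible with L\'evy measure $\rho|_{\R\setminus\{0\}}$, this is a special case of a question about a free infinitely divisible law $\mu$ and its L\'evy measure $\nu$.

For classical infinitely divisible laws on the half line, \citet{EGV} characterized the equivalence of the two tails by subexponentiality. That theory was later refined in several ways. Intervals of fixed length are treated in \citet{AFK} and \citet{MW}, densities in \citet{Mat}, and second order terms in \citet{OW} and \citet{Wat}.

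In the free setting, \citet{CCH}, building on \citet{HM}, proved that a free regular law has a regularly varying tail exactly when its L\'evy measure has one, and that the tails are then equivalent. \citet{Kit} extended this to the two-sided tails of all free infinitely divisible laws and to consistent variation. He did so by comparing the tail of one measure at $x$ with that of the other at $(1+\varepsilon)x$. These results give no asymptotics for intervals of length $o(x)$. The behaviour of densities at infinity has been found for particular laws, such as the free gamma laws (\citealp{HT}) and the free L\'evy measure of the normal law (\citealp{HU}). We do not know of an earlier general criterion.

This paper compares $\mu$ and $\nu$ on short intervals, without any assumption on the support, the left tail or the semicircular part of $\mu$. For a regularly varying function $f$, integrable at infinity, the answer is governed by the length
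\[
\ell(x)=x^2f(x).
\]
Let $h$ be zero, or regularly varying with $h(x)=O(x)$. Theorem~\ref{thm:rv} says that $\mu$ follows $f$ on intervals of length $h$ if and only if $\nu$ follows $f$ on intervals of length $h+\ell$. Thus above the length $\ell$ the two measures satisfy the same local asymptotics. At the length $\ell$, regularity of $\nu$ already forces the density of $\mu$ to be asymptotic to $f$, and it is also necessary for this. For instance, if $\rho(\{n\})$ is proportional to $n^{-1-\alpha}$, then $m\boxtimes\rho$ has a regularly varying tail for every $\alpha>0$, but it has a regularly varying density exactly when $\alpha<1$.

Theorem~\ref{thm:gen} replaces regular variation by an asymptotic continuity condition, at the price of an explicit shift of the argument. It applies to lognormal, Weibull, exponential and Gaussian decay. Theorem~\ref{thm:second} gives a second order formula for $\mu(x,\infty)-\nu(x,\infty)$ whenever the equivalent conditions of Theorem~\ref{thm:rv} hold.

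The proofs in \citet{CCH} use the transforms along the imaginary axis. We work instead on the boundary of the range of the reciprocal Cauchy transform, a method which goes back to \citet{Bia}. The main tool is an exact formula for $\mu(x,\infty)$ in terms of $\nu$ (Lemma~\ref{lem:exact}). It comes from computing the logarithmic potential of $\mu$ through the inverse of that transform. Related formulas for the real logarithmic potential of a free convolution appear in \citet{CBG}. In a gap of the support, our formula is a counterpart of the exact separation phenomenon of \citet{BS}.

Section~\ref{sec:prelim} fixes the notation and recalls earlier results. The main theorems are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:cor} contains applications and examples. The facts about the boundary curve which we take from the literature are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

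\subsection{Notations and basic definitions}
Functions of a real variable need only be defined near $+\infty$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. For a measure $\lambda$ and a function $f$ put
\[
\ov\lambda(x)=\lambda(x,\infty),\qquad \ov f(x)=\int_x^\infty f(t)\,dt .
\]
A positive measurable function $f$ is regularly varying of index $\beta$ if $f(sx)/f(x)\to s^\beta$ for all $s>0$. In that case $f(y)\sim f(x)$ whenever $y\sim x\to\infty$. For this fact, Potter's bounds and Karamata's theorem, see \citet[Chapter~1]{BGT}.

\begin{definition}
Let $f$ be positive and integrable near $+\infty$, and let $\lambda$ be a measure which is finite near $+\infty$. For a positive function $h$ we write $\lambda\sim_hf$ if
\[
\lambda\big(x,x+sh(x)\big]\sim\int_x^{x+sh(x)}f(t)\,dt\quad\text{as }x\to\infty,\text{ for every }s>0 .
\]
We write $\lambda\sim_0f$ if, near $+\infty$, $\lambda$ has a continuous density which is asymptotic to $f$.
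\end{definition}

\subsection{Free infinite divisibility and known results}
For a probability measure $\mu$ on $\R$ and $z$ in the upper half plane $\Cp$, let $G(z)=\int(z-t)^{-1}d\mu(t)$ and $F=1/G$. The Voiculescu transform is $\phi(w)=F^{-1}(w)-w$. By \citet{BV}, $\mu$ is free infinitely divisible exactly when
\begin{equation}\label{eq:LK}
\phi(w)=\gamma+\int_\R\frac{1+tw}{w-t}\,d\sigma(t),\qquad w\in\Cp,
\end{equation}
with $\gamma\in\R$ and $\sigma$ a finite measure. The L\'evy measure is $d\nu(t)=t^{-2}(1+t^2)\,d\sigma(t)$ on $\R\setminus\{0\}$. Throughout, $\mu$ denotes such a law, and we leave aside the point masses, for which $\sigma=0$. The law $\mu$ is \emph{free regular} (\citealp{AHS}) if
\begin{equation}\label{eq:reg}
\phi(w)=\eta'+\int_{(0,\infty)}\frac{tw}{w-t}\,d\nu(t),\qquad \eta'\ge0,\quad\int\min(1,t)\,d\nu(t)<\infty .
\end{equation}
The two closest earlier results are the following. Neither is used in our proofs.

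\begin{theorem}[\citealp{CCH}]\label{thm:CCH}
Let $\mu$ be free regular and $\alpha\ge0$. If one of $\ov\mu$ and $\ov\nu$ is regularly varying of index $-\alpha$, then $\ov\mu\sim\ov\nu$.
\end{theorem}

\begin{theorem}[{\citealp[Theorem~1.4]{Kit}}]
Let $\mu$ be free infinitely divisible and $\varepsilon>0$. For all large $x$,
\[
\mu\{|t|>(1+\varepsilon)x\}\le\nu\{|t|>x\},\qquad \nu\{|t|>(1+\varepsilon)x\}\le\mu\{|t|>x\}.
\]
\end{theorem}

\subsection{The boundary curve}
Put $d\tau(t)=(1+t^2)\,d\sigma(t)$ and $\sigma_0=\sigma(\{0\})$, so that $d\tau=\sigma_0\,d\delta_0+t^2d\nu$. Let
\[
H(w)=w+\phi(w),\qquad I(w)=\int\frac{d\tau(t)}{|w-t|^2}.
\]
The integrand in \eqref{eq:LK} equals $t+(1+t^2)/(w-t)$. Hence
\begin{equation}\label{eq:phi}
\Im\phi(w)=-I(w)\,\Im w,\qquad \phi(w)-\phi(w')=-(w-w')\int\frac{d\tau(t)}{(w-t)(w'-t)} .
\end{equation}
For $u\in\R$ define
\[
v(u)=\inf\{y>0:I(u+iy)<1\},\qquad\Omega=\{u+iy:y>v(u)\}=\{w\in\Cp:I(w)<1\}.
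\]
Then $I(u+iv(u))\le1$, with equality if $v(u)>0$. By Theorem~\ref{thm:app} in the Appendix, $F$ is a homeomorphism of $\Cp\cup\R$ onto $\ov\Omega$ with inverse $H$. In particular $\phi$ extends continuously to $\ov\Omega$. Moreover
\[
\psi(u)=H(u+iv(u))
\]
is an increasing homeomorphism of $\R$, and on $(\psi(0),\infty)$ the law $\mu$ has a continuous density $p$, given by
\begin{equation}\label{eq:dens}
p(\psi(u))=\frac{v(u)}{\pi(u^2+v(u)^2)} .
\end{equation}
Taking imaginary parts in $F=1/G$ and in $H(F(z))=z$ gives
\begin{equation}\label{eq:ImF}
\frac{\Im F(z)}{\Im z}=|F(z)|^2\int\frac{d\mu(t)}{|z-t|^2}=\frac1{1-I(F(z))},\qquad z\in\Cp .
\end{equation}

\subsection{Admissible triples}
Fix a $C^1$ function $\xi:\R\to[0,1]$ which equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. For $x>0$ set
\[
S_\mu(x)=x+\gamma+\int\xi(t/x)\,\frac{1+tx}{x-t}\,d\sigma(t).
\]
The derivative in $x$ of the integrand is bounded uniformly in $t\in\R$ and $x\ge1$, and tends to $0$ for each $t$. Therefore $S_\mu'(x)\to1$.

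\begin{definition}\label{def:adm}
Let $f$ be positive and integrable near $+\infty$. Let $h$ be either identically zero, or positive with $h(x)=O(x)$. Let $S$ be a $C^1$ function with $S'(x)\to1$. The triple $(f,h,S)$ is \emph{admissible} for $\mu$ if there is a function $r$ such that:
\begin{enumerate}
\item[(A1)] $r(x)\ge x\,\ov f(x/4)^{1/2}$ for large $x$, and $r(x)=o(x)$;
\item[(A2)] if $x_n\to\infty$ and $y_n-x_n=O(r(x_n))+o(h(x_n))$, then $f(y_n)\sim f(x_n)$ and, when $h$ is positive, $h(y_n)\sim h(x_n)$;
\item[(A3)] $S(x)=S_\mu(x)+O(r(x))$.
\end{enumerate}
The measure $\mu_S$ is defined near $+\infty$ by $\mu_S(a,b]=\mu(S(a),S(b)]$.
\end{definition}

Conditions (A1) and (A2) do not involve $\mu$, and (A3) always holds for $S=S_\mu$. Simpler choices of $S$ are given in Corollary~\ref{cor:light}.

\section{Main results and their proofs}\label{sec:main}

Given $f$ and $h$, we always write
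\[
\ell(x)=x^2f(x),\qquad k(x)=h(x)+\ell(x).
\]

\begin{theorem}\label{thm:rv}
Let $\mu$ be a free infinitely divisible law on $\R$ with L\'evy measure $\nu$. Let $f$ be regularly varying and integrable near $+\infty$. Let $h$ be identically zero, or regularly varying with $h(x)=O(x)$. Then the following are equivalent:
\begin{enumerate}
\item $\mu\sim_hf$;
\item $\nu\sim_{h+\ell}f$.
\end{enumerate}
In particular, $p(x)\sim f(x)$ if and only if $\nu\big(x,x+sx^2f(x)\big]\sim sx^2f(x)^2$ for every $s>0$.
\end{theorem}

This is a special case of the next theorem.

\begin{theorem}\label{thm:gen}
Let $\mu$ be a free infinitely divisible law on $\R$ with L\'evy measure $\nu$, and let $(f,h,S)$ be admissible for $\mu$. Then the following are equivalent:
\begin{enumerate}
\item $\mu_S\sim_hf$;
\item $\nu\sim_{h+\ell}f$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:second}
In the setting of Theorem~\ref{thm:rv}, suppose that the two equivalent conditions hold, and put $D(x)=\Re\phi(x+ik(x))$. Then, as $x\to\infty$,
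\[
\ov\mu(x)-\ov\nu(x)=f(x)\Big(D(x)+o\big(|D(x)|+k(x)\big)\Big).
\]
\end{theorem}

The proofs need several lemmas. The first three hold for every free infinitely divisible law.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item If $w\in\ov\Omega$ and $w'\in\Omega$, then
\[
|\phi(w)-\phi(w')|\le I(w')^{1/2}|w-w'|,\qquad |w-w'|\le\frac{|H(w)-H(w')|}{1-I(w')^{1/2}} .
\]
\item $F(z)\sim z$ as $z\to\infty$ in $\Cp\cup\R$. Also $\psi(u)\sim u$ and $v(u)=o(u)$ as $u\to\infty$.
\item $\Im F(x+iy)\ge\Im F(x)+y/2$ for $x\in\R$ and $y>0$.
\item If $c\to\infty$, $\Re z\sim c$ and $\Im z=O(c)$, then
\[
\int_{|t-c|>c/2}\frac{d\tau(t)}{|z-t|^2}\to0,\qquad |z|^2\int_{|t-c|>c/2}\frac{d\mu(t)}{|z-t|^2}\to1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $w\in\Omega$, the first inequality follows from \eqref{eq:phi}, the Cauchy--Schwarz inequality and $I(w)<1$. It extends to $\ov\Omega$ by continuity. The second inequality follows from the first.

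(2) By dominated convergence in \eqref{eq:LK}, $\phi(w')=o(|w'|)$ as $w'\to\infty$ non-tangentially. For $w\in\ov\Omega$, apply (1) with $w'=w+i\varepsilon|w|$. This gives $|\phi(w)|\le(\varepsilon+o(1))|w|$, so $H(w)\sim w$ as $w\to\infty$ in $\ov\Omega$. As $H$ is bounded on bounded subsets of $\ov\Omega$, we have $F(z)\to\infty$ when $z\to\infty$, and thus $F(z)\sim z$. The remaining assertions follow from $F(\psi(u))=u+iv(u)$.

(3) We have $F'=1/(1+\phi'\circ F)$, and $|\phi'|\le I<1$ on $\Omega$. Hence $\Re F'>1/2$. Now integrate along the vertical segment from $x$ to $x+iy$.

(4) On the domain of integration, $(1+t^2)/|z-t|^2$ and $|z|^2/|z-t|^2$ are uniformly bounded. For fixed $t$ they tend to $0$ and $1$ respectively. Use dominated convergence for $\sigma$ and $\mu$.
\end{proof}

Let $\chi(\theta)=\theta-\sin\theta\cos\theta$. This function is odd and increasing, and $\chi(\pi-\theta)=\pi-\chi(\theta)$. The ratio of the derivatives of $\chi(\theta)$ and $\sin^2\theta$ is $\tan\theta$, so $\chi(\theta)/\sin^2\theta$ increases on $(0,\pi/2]$. Thus
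\begin{equation}\label{eq:chi}
|\chi(\theta)|\le\tfrac\pi2\sin^2\theta,\qquad|\theta|\le\pi/2 .
\end{equation}

\begin{lemma}\label{lem:exact}
Let $u>0$. If $v(u)=0$, then $\ov\mu(\psi(u))=\ov\nu(u)$. If $v(u)>0$ and $w=u+iv(u)$, then, with principal arguments,
\begin{equation}\label{eq:exact}
\pi\,\ov\mu(\psi(u))=\chi(\arg w)+\int\chi\big(\arg(1-t/w)\big)\,d\nu(t).
\end{equation}
In both cases
\begin{equation}\label{eq:univ}
\big|\ov\mu(\psi(u))-\ov\nu(u)\big|\le2\,v(u)^2/u^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $z,w\in\Cp$ define
\[
\Lambda(z)=\int\log\frac{z-t}{\sqrt{1+t^2}}\,d\mu(t),\qquad
L(w)=\log w+\frac{\sigma_0}{2w^2}+\int\Big(\log\frac{1-t/w}{\sqrt{1+t^2}}+\frac t{w-t}\Big)d\nu(t).
\]
Locally uniformly in $z$ and $w$, the first integrand is bounded and the second is $O(\min(1,t^2))$. So both functions are analytic. We have $\Lambda'=1/F$ and
\[
L'(w)=\frac1w\Big(1-\frac{\sigma_0}{w^2}-\int\frac{t^2\,d\nu(t)}{(w-t)^2}\Big)=\frac{H'(w)}w .
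\]
Hence $\Lambda-L\circ F$ is constant. Let $z=iy$ with $y\to\infty$. Then $\Im\Lambda(z)\to\pi/2$ and $F(z)\sim iy$. In the sector $|\Re\zeta|\le|\Im\zeta|$, the imaginary part of $\log(1-\zeta)+\zeta/(1-\zeta)$ is $O(\min(1,|\zeta|^2))$. Taking $\zeta=t/F(z)$, we get $\Im L(F(z))\to\pi/2$ by dominated convergence. Therefore $\Im\Lambda=\Im L\circ F$.

For $w\in\Cp$ write $\theta=\arg w$ and $\vartheta_t=\arg(1-t/w)=\arg(w-t)-\theta$. The real and imaginary parts of $1-t/w$ are $1-t\Re w/|w|^2$ and $t\Im w/|w|^2$. It follows that
\begin{equation}\label{eq:trig}
\sin^2\vartheta_t=\frac{t^2\sin^2\theta}{|w-t|^2},\qquad
\Im\frac t{w-t}=-\sin\vartheta_t\cos\vartheta_t-\frac{t^2\sin\theta\cos\theta}{|w-t|^2}.
\end{equation}
Also $\Im(\sigma_0/(2w^2))=-\sigma_0|w|^{-2}\sin\theta\cos\theta$. For $w=F(z)$ we obtain
\[
\int\arg(z-t)\,d\mu(t)=\theta-I(w)\sin\theta\cos\theta+\int\chi(\vartheta_t)\,d\nu(t).
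\]
Now let $z=\psi(u)+iy$ with $y\downarrow0$, so that $w\to u+iv(u)\ne0$. The left side tends to $\pi\ov\mu(\psi(u))$, because $\psi(u)$ is not an atom. On the right, $\chi(\vartheta_t)=O(\min(1,t^2))$ uniformly in small $y$. If $v(u)>0$, then $I(w)\to1$ and \eqref{eq:exact} follows. If $v(u)=0$, then $I(w)<1$, $\theta\to0$, and $\vartheta_t\to\pi\mathbf 1_{\{t>u\}}$ for $t\neq u$. Moreover $\nu(\{u\})=0$, since $I(u)\le1$. This gives $\ov\mu(\psi(u))=\ov\nu(u)$.

It remains to prove \eqref{eq:univ} when $v(u)>0$. Take $w=u+iv(u)$, so that $0<\theta<\pi/2$. The angle $\vartheta_t$ increases in $t$ from $-\theta$ to $\pi-\theta$, and $\vartheta_u=\pi/2-\theta$. We claim that
\begin{equation}\label{eq:kernel}
\big|\chi(\vartheta_t)-\pi\mathbf 1_{\{t>u\}}\big|\le\pi\sin^2\vartheta_t/\cos^2\theta .
\end{equation}
If $t\le u$, apply \eqref{eq:chi} to $\vartheta_t$. If $\vartheta_t\ge\pi/2$, apply it to $\pi-\vartheta_t$. In the remaining case $\sin\vartheta_t\ge\cos\theta$, and the left side is at most $\pi$. This proves the claim. By \eqref{eq:trig}, $\int\sin^2\vartheta_t\,d\nu\le I(w)\sin^2\theta=\sin^2\theta$. So \eqref{eq:exact} bounds the left side of \eqref{eq:univ} by $\frac12\sin^2\theta+\tan^2\theta\le2\tan^2\theta$.
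\end{proof}

The two directions of Theorem~\ref{thm:gen} will be treated together. For this purpose, $(\lambda,c)$ stands for one of the two pairs
\[
(\nu,u)\qquad\text{or}\qquad(\mu,\psi(u)),
\]
and for $d>0$ we put
\[
J(d)=c^2\int_{d<|t-c|\le c/2}\frac{d\lambda(t)}{(t-c)^2}.
\]

\begin{lemma}\label{lem:height}
Take either pair $(\lambda,c)$. Let $u\to\infty$ along a sequence, and let $d=d(u)\in(0,c/2]$ satisfy $J(d)\to0$. Then eventually
\[
v(u)^2\le3u^2\lambda[c-d,c+d].
\]
In particular, for each $\varepsilon\in(0,1/2]$ and all large $u$,
\begin{equation}\label{eq:crude}
\big|\ov\mu(\psi(u))-\ov\nu(u)\big|\le2v(u)^2/u^2\le6\,\lambda\big[(1-\varepsilon)c,(1+\varepsilon)c\big].
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v=v(u)>0$. Split the integrals below at $|t-c|=d$ and $|t-c|=c/2$, and use Lemma~\ref{lem:basic}(4). For the first pair,
\[
1=I(u+iv)\le\frac94\cdot\frac{u^2\nu[u-d,u+d]}{v^2}+\frac94J(d)+o(1).
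\]
For the second pair, Lemma~\ref{lem:basic}(2),(3) and \eqref{eq:ImF} give
\[
\frac32\le\frac{\Im F(c+iv)}v\le(1+o(1))\Big(\frac{c^2\mu[c-d,c+d]}{v^2}+J(d)+1\Big).
\]
Since $c\sim u$, each of these yields the first assertion. For \eqref{eq:crude}, use \eqref{eq:univ} and $J(\varepsilon c)\le\varepsilon^{-2}\lambda[c/2,\infty)\to0$.
\end{proof}

From now on $(f,h,S)$ is admissible, with $r$ as in Definition~\ref{def:adm}. For each fixed $A>0$, conditions (A1) and (A2) give
\[
r(x)^2\ge x^2\int_x^{x+Ar(x)}f(t)\,dt\sim A\,r(x)\ell(x).
\]
Hence $\ell=o(r)$. It follows that $k(x)=O(x)$, and that (A2) remains true with $k$ in place of $h$. Arguing by contradiction, we obtain the following uniform version. For all $A,\varepsilon>0$ there is $\delta>0$ such that, for large $x$,
\begin{equation}\label{eq:flat}
|y-x|\le Ar(x)+\delta k(x)\quad\Longrightarrow\quad\Big|\frac{f(y)}{f(x)}-1\Big|\le\varepsilon,\quad\Big|\frac{k(y)}{k(x)}-1\Big|\le\varepsilon .
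\end{equation}
When $h$ is positive, the same bound can be required of $h(y)/h(x)$.

\begin{lemma}\label{lem:window}
Let $g=k$, or $g=h$ if $h$ is positive. For any measure $\lambda$ which is finite near $+\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\lambda\sim_gf$;
\item[(b)] $\displaystyle\lim_{s\downarrow0}\limsup_{x\to\infty}\Big|\frac{\lambda(x,x+sg(x)]}{sg(x)f(x)}-1\Big|=0$;
\item[(c)] $\lambda(a,b]=(1+o(1))\int_a^bf+o(g(b)f(b))$ as $a\to\infty$, uniformly in $b>a$.
\end{enumerate}
They imply $\ov\lambda\sim\ov f$. Moreover $\lambda\sim_hf$ implies $\lambda\sim_kf$, also when $h=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:flat}, (a) implies (b). Assume (b) and fix $\varepsilon\in(0,1)$. Choose $s\le\varepsilon$ so small that two properties hold for all large $x$. First, the mass of $(x,x+sg(x)]$ is within a factor $1\pm\varepsilon$ of the integral of $f$ over this interval. Second, on this interval $f$ and $g$ are within a factor $2$ of their values at $x$.

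For large $a$ put $x_0=a$ and $x_{j+1}=x_j+sg(x_j)$. By \eqref{eq:flat}, $g$ is locally bounded away from zero, so $x_j\to\infty$. Summing over all $j$ shows that $\ov\lambda(a)$ is within a factor $1\pm\varepsilon$ of $\ov f(a)$. If $x_j\le b<x_{j+1}$, then $\lambda(a,x_j]$ is within a factor $1\pm\varepsilon$ of $\int_a^{x_j}f$, while $\lambda(x_j,b]$ and $\int_{x_j}^bf$ are at most $16\varepsilon g(b)f(b)$. This proves (c) and $\ov\lambda\sim\ov f$.

Assume (c) and let $b=a+sg(a)$. Choose $\delta$ so that, for large $b$, the functions $f$ and $g$ are within a factor $2$ of $f(b)$ and $g(b)$ on $[b-\delta g(b),b]$. Whether or not $a$ lies in this interval, we get $\int_a^bf\ge\min(\delta/2,s/4)\,g(b)f(b)$. So (a) holds. The last assertion follows from (c) and $h\le k$ if $h$ is positive, and it is obvious if $h=0$.
\end{proof}

Consequently, each of the two conditions in Theorem~\ref{thm:gen} implies
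\begin{equation}\label{eq:U}
\nu\sim_kf\qquad\text{or}\qquad\mu_S\sim_kf .
\end{equation}
In the next three lemmas we assume \eqref{eq:U}. We take $(\lambda,c)=(\nu,u)$ if the first alternative holds, and $(\lambda,c)=(\mu,\psi(u))$ otherwise. The functions $f,\ell,k,r,v$ are evaluated at $u$ when no argument is shown. Put $T=S^{-1}\circ\psi$, which is an increasing homeomorphism between neighbourhoods of $+\infty$.

\begin{lemma}\label{lem:local}
Under \eqref{eq:U}, the following hold as $u\to\infty$.
\begin{enumerate}
\item $T(u)=u+O(r)$.
\item For each fixed $R$, uniformly in $-Rr\le a<b\le Rr$,
\[
\lambda(c+a,c+b]=(1+o(1))(b-a)f+o(kf).
\]
\item There is $s_1>0$ such that, for each fixed $s\in(0,s_1]$ and large $u$, we have $sk\le c/2$ and $\lambda[c-sk,c+sk]\le5skf$.
\item For each fixed $s>0$, $J(sk)\le6\ell/(sk)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We first check that
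\begin{equation}\label{eq:tails}
\ov\nu(u/2)+\lambda[c/2,\infty)=O(\ov f(u/4))=O(r^2/u^2).
\end{equation}
If $\lambda=\nu$, this follows from $\ov\nu\sim\ov f$. If $\lambda=\mu$, then $\ov\mu(u/3)\le\ov{\mu_S}(u/4)\sim\ov f(u/4)$. Moreover \eqref{eq:crude}, applied at $u/2$ with $\varepsilon=1/4$, gives $\ov\nu(u/2)\le7\ov\mu(u/3)$ for large $u$. This proves \eqref{eq:tails}. Applying \eqref{eq:crude} to the pair $(\nu,u)$ with $\varepsilon=1/4$, we deduce $v=O(r)$.

Let $w=u+i(v+r)\in\Omega$. By Lemma~\ref{lem:basic}(1), $|\psi(u)-u-\phi(w)|\le r$. Next,
\[
u+\phi(w)-S_\mu(u)=\int\big(1-\xi(t/u)\big)\frac{1+tw}{w-t}\,d\sigma(t)-(w-u)\int\frac{\xi(t/u)\,d\tau(t)}{(w-t)(u-t)} .
\]
The last integral is bounded, since $(1+t^2)/(u-t)^2$ is bounded for $t\le3u/4$ and $u\ge1$. For the first integral, use $|1+tw|^2\le(1+t^2)(1+|w|^2)$ and the Cauchy--Schwarz inequality. Its modulus is at most
\[
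\big((1+|w|^2)\,I(w)\,\ov\sigma(u/2)\big)^{1/2}=O(r),
\]
by \eqref{eq:tails} and $\ov\sigma\le\ov\nu$. Thus $\psi(u)=S_\mu(u)+O(r)$. Now (1) follows from (A3) and $S'\to1$.

(2), (3) For $\lambda=\nu$ these follow from Lemma~\ref{lem:window}(c), (A2) and \eqref{eq:flat}. Endpoints do not matter, since Lemma~\ref{lem:window}(c) shows that the atoms in question have mass $o(kf)$. For $\lambda=\mu$, apply the same argument to $\mu_S$. Indeed, by (1), $S^{-1}$ sends $c$ to $u+O(r)$, and it multiplies lengths by $1+o(1)$.

(4) By \eqref{eq:tails}, the region $|t-c|>Rr$ contributes at most $C/R^2$ to $J(sk)$, with $C$ independent of $R$. The rest of the domain is empty unless $sk<Rr$. In that case (2) gives $Q(b):=\lambda[c-b,c+b]\le3bf$ for $sk\le b\le Rr$ and large $u$. Integration by parts yields
\[
\int_{(sk,Rr]}\frac{dQ(b)}{b^2}\le\frac{3f}{Rr}+6f\int_{sk}^{Rr}\frac{db}{b^2}\le\frac{6f}{sk}.
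\]
Since $c^2f\sim\ell\le k$ and $R$ is arbitrary, (4) follows.
\end{proof}

Every sequence $u\to\infty$ has a subsequence along which either $\ell=o(k)$ or $k=O(\ell)$. We treat the two cases separately.

\begin{lemma}\label{lem:long}
Assume \eqref{eq:U}, and let $u\to\infty$ along a sequence with $\ell=o(k)$. Then
\begin{equation}\label{eq:both}
\ov\mu(\psi(u))=\ov\nu(u)+o(kf),\qquad\psi(u)-u=\Re\phi(u+ik)+o(k).
\end{equation}
Moreover, uniformly in $u'\in\R$,
\begin{equation}\label{eq:rigid}
\psi(u')-\psi(u)=u'-u+o(|u'-u|+k).
\end{equation}
\end{lemma}

\begin{proof}
For $s\le s_1$, Lemma~\ref{lem:local}(3),(4) and Lemma~\ref{lem:height} give $v^2\le15sk\ell$ eventually. So $v^2=o(k\ell)$, and \eqref{eq:univ} gives the first part of \eqref{eq:both}.

Put $w=u+iv$. We claim that there is $w_*\in\Omega$ with $I(w_*)\to0$ and $|w_*-w|=O(k)$. By Lemma~\ref{lem:local}(3),(4),
\[
c^2\int_{|t-c|\le c/2}\frac{d\lambda(t)}{|c+ik-t|^2}\le\frac{5s_1c^2f}{k}+J(s_1k)\to0 .
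\]
If $\lambda=\nu$, take $w_*=u+ik$. Then $I(w_*)\to0$ by Lemma~\ref{lem:basic}(4), and $v=o(k)$. If $\lambda=\mu$, take $w_*=F(c+ik)$. By Lemma~\ref{lem:basic}(2),(4), the middle term of \eqref{eq:ImF} tends to $1$ at $z=c+ik$, so $I(w_*)\to0$. Since $H(w_*)-H(w)=ik$, Lemma~\ref{lem:basic}(1) gives $|w_*-w|=O(k)$. This proves the claim.

Compare both $\phi(w)$ and $\phi(w')$ with $\phi(w_*)$, using Lemma~\ref{lem:basic}(1). We find
\[
\phi(w')-\phi(w)=o(|w'-w|+k)\quad\text{uniformly in }w'\in\ov\Omega .
\]
As $\phi(w)=\psi(u)-w$, the choice $w'=u+ik$ gives the second part of \eqref{eq:both}. Now take $w'=u'+iv(u')$. The imaginary part gives $v(u')-v(u)=o(|w'-w|+k)$, whence $|w'-w|=O(|u'-u|+k)$. The real part then gives \eqref{eq:rigid}.
\end{proof}

\begin{lemma}\label{lem:crit}
Assume \eqref{eq:U}, and let $u\to\infty$ along a sequence with $k=O(\ell)$. Then
\[
p(\psi(u))\sim f,\qquad\nu(u,u+sk]\sim skf\quad\text{for every }s>0,
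\]
and \eqref{eq:both} holds.
\end{lemma}

\begin{proof}
Define measures $\tau_u(B)=\ell^{-2}\tau(u+\ell B)$ and positive harmonic functions
\[
U_u(\zeta)=-\frac{\Im\phi(u+\ell\zeta)}\ell=I(u+\ell\zeta)\,\Im\zeta=\int\frac{\Im\zeta}{|\zeta-s|^2}\,d\tau_u(s),\qquad\zeta\in\Cp .
\]
The main step is to prove that
\begin{equation}\label{eq:harm}
U_u\to\pi\quad\text{locally uniformly on }\Cp .
\end{equation}
Since $\ell=o(r)$ and $k=O(\ell)$, Lemma~\ref{lem:local}(2) shows that the measures $B\mapsto\lambda(c+\ell B)/(\ell f)$ converge vaguely to Lebesgue measure. By Lemma~\ref{lem:local}(4), $\limsup J(R\ell)=O(1/R)$ as $R\to\infty$. Hence, for each $\zeta\in\Cp$,
\begin{equation}\label{eq:pois}
\int_{|t-c|\le c/2}\frac{c^2\,d\lambda(t)}{|c+\ell\zeta-t|^2}\longrightarrow\int_\R\frac{ds}{|\zeta-s|^2}=\frac\pi{\Im\zeta}.
\end{equation}
The same is true with $t^2$ in place of $c^2$ in the numerator. If $\lambda=\nu$, this and Lemma~\ref{lem:basic}(4) give $U_u\to\pi$ pointwise. Harnack's inequality makes the convergence locally uniform.

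If $\lambda=\mu$, put $F_u(\zeta)=(F(c+\ell\zeta)-u)/\ell$. By \eqref{eq:ImF}, \eqref{eq:pois} and Lemma~\ref{lem:basic}(2),(4),
\[
\Im F_u(\zeta)\to\Im\zeta+\pi,
\]
and again the convergence is locally uniform. By \eqref{eq:ImF}, $I(F(c+i\ell))\to\pi/(1+\pi)<1$. So Lemma~\ref{lem:basic}(1) gives $F(c+i\ell)-F(c)=O(\ell)$. As $\Re F(c)=u$, the numbers $\Re F_u(i)$ are bounded. Thus every subsequence has a further subsequence along which $F_u(\zeta)\to\zeta+b+i\pi$ locally uniformly, for some real $b$. From $H(F(z))=z$ we get
\[
U_u(F_u(\zeta))=\Im F_u(\zeta)-\Im\zeta\to\pi .
\]
By Harnack's inequality, the $U_u$ are locally bounded along this subsequence. Each of their limits equals $\pi$ on $\{\Im\zeta>\pi\}$ and, being harmonic, on all of $\Cp$. This proves \eqref{eq:harm}.

By \eqref{eq:harm}, $I(u+i\ell y)\to\pi/y$ for every $y>0$. Hence $v\sim\pi\ell$, and \eqref{eq:dens} gives $p(\psi(u))\sim f$.

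The measures $(1+s^2)^{-1}d\tau_u(s)$ have total mass $U_u(i)\to\pi$. Any weak limit of them on $\R\cup\{\infty\}$ is the Herglotz measure of the constant function $\pi$. By uniqueness of that measure,
\begin{equation}\label{eq:weak}
\frac{d\tau_u(s)}{1+s^2}\longrightarrow\frac{ds}{1+s^2}\quad\text{weakly as finite measures on }\R .
\end{equation}
So $\tau_u(0,b]\to b$ locally uniformly in $b$. Since $k\asymp\ell$, we obtain
\[
\nu(u,u+sk]\sim u^{-2}\ell^2\,\tau_u(0,sk/\ell]\sim skf .
\]

Next, \eqref{eq:harm} implies that the derivative of $\zeta\mapsto\phi(u+\ell\zeta)/\ell$ tends to $0$ locally uniformly. The points $iv/\ell$ and $ik/\ell$ stay in a compact subset of $\Cp$. Hence $\phi(u+iv)-\phi(u+ik)=o(\ell)$, which gives the second part of \eqref{eq:both}.

For the first part, let $\theta$ and $\vartheta_t$ be as in Lemma~\ref{lem:exact}, with $w=u+iv$. For $t=u+\ell s\neq0$ set
\[
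B_u(s)=\frac{\chi(\vartheta_t)-\pi\mathbf 1_{\{s>0\}}}{\sin^2\vartheta_t},
\]
and set $B_u(s)=0$ if $t=0$. By \eqref{eq:exact} and \eqref{eq:trig},
\[
\pi\big(\ov\mu(\psi(u))-\ov\nu(u)\big)=\chi(\theta)+\sin^2\theta\int\frac{B_u(s)\,d\tau_u(s)}{s^2+(v/\ell)^2}.
\]
The $B_u$ are uniformly bounded, by \eqref{eq:kernel}. Since $\vartheta_t=\arg(iv/\ell-s)-\theta$, they converge locally uniformly to
\[
B(s)=\frac{\chi(\arg(i\pi-s))-\pi\mathbf 1_{\{s>0\}}}{\sin^2\arg(i\pi-s)} .
\]
This function is continuous and odd on $\R\setminus\{0\}$. By \eqref{eq:weak}, the integral above tends to $\int B(s)(s^2+\pi^2)^{-1}ds=0$. Finally $\chi(\theta)=O(\theta^3)$ and $\theta^2\sim\pi^2\ell f$, so the right side is $o(kf)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Assume one of the two conditions, so that \eqref{eq:U} holds. By Lemma~\ref{lem:local}(1) and (A2), the values of $f$, $\ell$, $k$ at $T(u)$ are asymptotic to their values at $u$. The same holds for $h$ if it is positive.

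\emph{Step 1: long intervals.} Fix $\varepsilon\in(0,1/2)$. Choose $A$ with $|T(u)-u|\le Ar$ for large $u$, take $\delta$ from \eqref{eq:flat}, and fix $s\in(0,\delta/2)$. Let $u\to\infty$ along a sequence with $\ell=o(k)$. We claim that for any lengths $d\sim sk$, all limit points of
\begin{equation}\label{eq:ratios}
\frac{\nu(u,u+d]}{skf}\qquad\text{and}\qquad\frac{\mu_S(T(u),T(u)+d]}{skf}
\end{equation}
lie in $[1-\varepsilon,1+\varepsilon]$.

By \eqref{eq:rigid} and $S'\to1$, the relations $u'-u\sim sk$ and $T(u')-T(u)\sim sk$ are equivalent. Let $u'$ satisfy them. By \eqref{eq:flat}, the values of $f,\ell,k$ at $u'$ are comparable to those at $u$. So Lemma~\ref{lem:long} applies to the sequence $u'$ as well, and subtraction gives
\[
\mu_S(T(u),T(u')]=\mu(\psi(u),\psi(u')]=\nu(u,u']+o(kf).
\]
By \eqref{eq:U}, Lemma~\ref{lem:window}(c) and \eqref{eq:flat}, one of the masses $\mu_S(T(u),T(u')]$ and $\nu(u,u']$ differs from $skf$ by at most $(\varepsilon+o(1))skf$. Hence both do. The claim follows on choosing $u'=u+d$ for the first ratio and $u'=T^{-1}(T(u)+d)$ for the second.

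\emph{Step 2: (1) implies (2).} We verify Lemma~\ref{lem:window}(b) for $\nu$ and $g=k$. With $\varepsilon$ and $s$ as above, take a sequence $u\to\infty$ which realizes the upper limit there. We may assume that $\ell=o(k)$ or $k=O(\ell)$ along it. In the first case the upper limit is at most $\varepsilon$, by Step~1. In the second it is $0$, by Lemma~\ref{lem:crit}. So $\nu\sim_kf$.

\emph{Step 3: (2) implies (1).} The measure $\mu_S$ has the continuous density $q(x)=S'(x)p(S(x))$. By Lemma~\ref{lem:crit},
\begin{equation}\label{eq:q}
q(T(u))\sim f(u)\sim f(T(u))\quad\text{along every sequence with }k=O(\ell).
\end{equation}
If $h=0$, then $k=\ell$ and this is (1).

If $h$ is positive, we verify Lemma~\ref{lem:window}(b) for $\mu_S$ and $g=h$. With $\varepsilon$ and $s$ as above, take a sequence $x=T(u)$ which realizes the upper limit, and reduce to the same two cases. If $\ell=o(k)$, then $h(x)\sim k$, and Step~1 bounds the upper limit by $\varepsilon$. Suppose that $k=O(\ell)$. By the mean value theorem,
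\[
\mu_S(x,x+sh(x)]=sh(x)\,q(x')
\]
for some $x'=T(u')\in[x,x+sh(x)]$. Since $h(x)=O(\ell)=o(r)$, we have $x'=u+O(r)$. Therefore the values of $f,\ell,k$ at $u'$, $x'$, $x$ and $u$ are all asymptotically equal. So \eqref{eq:q} applies to $u'$ and gives $q(x')\sim f(x)$. The upper limit is then $0$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Take $S(x)=x$ and $r(x)=x\,\ov f(x/4)^{1/2}+|S_\mu(x)-x|$. Since $S_\mu'\to1$, we have $r(x)=o(x)$. Conditions (A1) and (A3) are clear. In (A2) we have $y_n\sim x_n$, so it holds by regular variation. Thus Theorem~\ref{thm:gen} applies. For the last assertion take $h=0$, and note that $\int_x^{x+s\ell(x)}f\sim s\ell(x)f(x)$ because $\ell(x)=o(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By Lemmas~\ref{lem:long} and~\ref{lem:crit} and a subsequence argument, \eqref{eq:both} holds as $u\to\infty$ without restriction. We have $\mu\sim_kf$ and $\psi(u)\sim u$. So Lemma~\ref{lem:window}(c), applied to the interval between $u$ and $\psi(u)$, gives
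\[
\ov\mu(u)-\ov\mu(\psi(u))=(1+o(1))\big(\psi(u)-u\big)f(u)+o(k(u)f(u)).
\]
Substituting both parts of \eqref{eq:both} finishes the proof.
\end{proof}

Lemma~\ref{lem:window}(c) is unchanged when $g$ is replaced by a comparable scale. This gives the following form of Theorem~\ref{thm:rv}, which shows the role of $\ell$ as a threshold.

\begin{corollary}\label{cor:threshold}
Let $\mu$, $f$ and $h$ be as in Theorem~\ref{thm:rv}.
\begin{enumerate}
\item If $\ell=O(h)$, then $\mu\sim_hf$ if and only if $\nu\sim_hf$.
\item If $h=O(\ell)$, then $\mu\sim_hf$ if and only if $p\sim f$.
\end{enumerate}
\end{corollary}

\begin{remark}
If $f$ has index $-1-\alpha$ with $\alpha>0$ and $h(x)=x$, then $\lambda\sim_hf$ is equivalent to $\ov\lambda\sim\ov f$. By Karamata's theorem, every regularly varying tail of index $-\alpha$ is asymptotic to such an $\ov f$. So for $\alpha>0$, Theorem~\ref{thm:CCH} is the case $h(x)=x$ of Corollary~\ref{cor:threshold}(1). For $\alpha=0$ it follows at once from \eqref{eq:crude} and $\psi(u)\sim u$.
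\end{remark}

\section{Some corollaries}\label{sec:cor}

We begin with a criterion for regular variation of the density which involves only the L\'evy measure.

\begin{corollary}\label{cor:dens}
Let $\mu$ be free infinitely divisible and $\alpha>0$. The following are equivalent:
\begin{enumerate}
\item The density $p$ of $\mu$ is regularly varying of index $-1-\alpha$.
\item The tail $\ov\nu$ is regularly varying of index $-\alpha$, and
\[
\nu\big(x,x+sx\ov\nu(x)\big]\sim\alpha s\,\ov\nu(x)^2\quad\text{for every }s>0 .
\]
\end{enumerate}
In this case $p(x)\sim\alpha\ov\nu(x)/x$.
\end{corollary}

\begin{proof}
Under (1), Theorem~\ref{thm:rv} with $f=p$ and $h=0$ gives $\nu\sim_\ell p$. By Lemma~\ref{lem:window} and Karamata's theorem, $\ov\nu(x)\sim xp(x)/\alpha$. Hence $\ell(x)\sim\alpha x\ov\nu(x)$, and (2) follows from Lemma~\ref{lem:window}(c). Under (2), put $f(x)=\alpha\ov\nu(x)/x$. Then $\nu(x,x+s\ell(x)]\sim s\ell(x)f(x)$ for all $s>0$, so $p\sim f$ by Theorem~\ref{thm:rv}.
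\end{proof}

\begin{example}
Let $\rho(\{n\})=Cn^{-1-\alpha}$ for $n\ge1$, where $\alpha>0$ and $C$ is the normalizing constant. The law $\mu=m\boxtimes\rho$ is compound free Poisson with L\'evy measure $\rho$ (\citealp{AHS}). Here $x\ov\rho(x)\sim(C/\alpha)x^{1-\alpha}$.

If $\alpha<1$, this length tends to infinity and condition (2) of Corollary~\ref{cor:dens} holds. Hence $p(x)\sim f(x):=Cx^{-1-\alpha}$. In particular $\mu\sim_1f$, although $\rho\sim_1f$ is false. So the hypothesis $\ell=O(h)$ cannot be dropped from Corollary~\ref{cor:threshold}(1).

If $\alpha\ge1$, the length is bounded. For small $s$ and integer $x$ the intervals in (2) carry no mass, so (2) fails. Since $\ov\mu\sim\ov\rho$, a regularly varying density could only have index $-1-\alpha$. Thus the density of $m\boxtimes\rho$ is not regularly varying, although its tail is. \qed
\end{example}

For lighter tails the shift $S$ matters. Whenever the moments exist, put
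\[
\kappa_1=\gamma+\int t\,d\sigma(t),\qquad\kappa_j=\int t^{j-2}\,d\tau(t)\quad(j\ge2).
\]
These are the free cumulants of $\mu$ (\citealp{BG}).

\begin{corollary}\label{cor:light}
Let $N\ge0$ be an integer, and let $\mu$ be free infinitely divisible with $\int_{|t|>1}|t|^{N+1}d\nu(t)<\infty$. Let $f$ be positive and measurable with $x^{2N+2}f(x)$ integrable near $+\infty$. Suppose that $f(y)\sim f(x)$ whenever $x\to\infty$ and $y-x=O(x^{-N})$. Then the following are equivalent:
\begin{enumerate}
\item $p\big(x+\sum_{j=1}^N\kappa_jx^{1-j}\big)\sim f(x)$;
\item $\nu\big(x,x+sx^2f(x)\big]\sim sx^2f(x)^2$ for every $s>0$.
\end{enumerate}
If $N=0$, then in addition $\mu\sim_1f$ if and only if $\nu\sim_1f$.
\end{corollary}

\begin{proof}
Take $h=0$, $r(x)=x^{-N}$ and $S(x)=x+\sum_{j=1}^N\kappa_jx^{1-j}$. The assumptions on $f$ give (A1) and (A2). To check (A3) for $N\ge1$, write
\[
\frac{1+tx}{x-t}=t+(1+t^2)\sum_{j=2}^N\frac{t^{j-2}}{x^{j-1}}+\frac{(1+t^2)\,t^{N-1}}{x^{N-1}(x-t)} .
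\]
Where $\xi(t/x)\neq0$ we have $x-t\ge x/4$, so the last term contributes $O(x^{-N})$ to $S_\mu$. Removing the factor $\xi(t/x)$ from the other terms costs $O(x^{-N})$, because $x^{1-j}\int_{t>x/2}t^j\,d\sigma=O(x^{-N})$ for $1\le j\le N$. For $N=0$, the integrand in $S_\mu$ is at most $4(1+|t|)$ in modulus when $x\ge1$, which again gives (A3).

The equivalence now follows from Theorem~\ref{thm:gen} and $\ell=o(r)$. For the last assertion take $h=1$, and use $\ell\to0$ and Lemma~\ref{lem:window}(c).
\end{proof}

\begin{example}
Suppose that $\nu$ has all moments outside $[-1,1]$, and that near $+\infty$ it has a density asymptotic to $f$. If $f$ is a lognormal density, the case $N=0$ gives $p\sim f$. If $f(x)=Cx^b\exp(-ax^\beta)$ with $C,a,\beta>0$, then every integer $N>\beta-1$ is allowed. In particular
\[
\frac{p(x)}{f(x)}\longrightarrow
\begin{cases}
1,&\beta<1,\\
e^{a\kappa_1},&\beta=1,\\
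e^{2a\kappa_2},&\beta=2\text{ and }\kappa_1=0 .
\end{cases}
\]
The second line covers the free gamma laws of \citet{HT}. The third, with $a=1/2$ and $\kappa_2=1$, agrees with \citet[Theorem~1.5]{HU}, by which the free L\'evy density of the standard normal law is asymptotic to $1/e$ times the normal density. \qed
\end{example}

Finally we evaluate the second order term for free regular laws.

\begin{corollary}\label{cor:second}
Let $\mu$ be free regular, as in \eqref{eq:reg}. Suppose that near $+\infty$ the measure $\nu$ has a density $f$ which is regularly varying of index $-1-\alpha$, where $\alpha>0$. If $\alpha\le1$, suppose also that $f$ is $C^1$ with $xf'(x)=O(f(x))$. Put $M(x)=\eta'+\int_{(0,x]}t\,d\nu(t)$.
\begin{enumerate}
\item If $\alpha\ge1$, then $\ov\mu(x)-\ov\nu(x)\sim M(x)f(x)$.
\item If $\alpha<1$, then $\big(\ov\mu(x)-\ov\nu(x)\big)/\ov\nu(x)^2\to-\pi\alpha^2\cot(\pi\alpha)$.
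\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:second} with $h=0$, so $k=\ell$. Let $w=x+i\ell(x)$. Split $D(x)=\Re\phi(w)$ as $D_1+D_2+D_3$, according to the regions $t\le x/2$, $x/2<t\le3x/2$ and $t>3x/2$ in \eqref{eq:reg}, with $\eta'$ included in $D_1$. Substituting $t=xs$ and using Potter's bounds, we get
\[
D_3/\ell(x)\to\int_{3/2}^\infty\frac{s^{-\alpha}}{1-s}\,ds .
\]
Since $tw/(w-t)=t+t^2/(w-t)$,
\begin{equation}\label{eq:D2}
D_2=\int_{x/2}^{3x/2}tf(t)\,dt+\int_0^{x/2}\big(\ell(x-y)-\ell(x+y)\big)\frac{y\,dy}{y^2+\ell(x)^2}.
\end{equation}
If $\alpha>1$, this is $O(\ell(x)\log x)=o(1)$. If $\alpha\le1$, the condition on $f'$ gives $\ell(x-y)-\ell(x+y)=O(\ell(x)y/x)$. Dominated convergence then shows that $D_2/\ell(x)$ tends to the principal value of $\int_{1/2}^{3/2}s^{-\alpha}(1-s)^{-1}ds$.

Let $\alpha\ge1$. Then $M$ is nondecreasing and slowly varying, and $\ell=o(M)$; for $\alpha=1$ see \citet[Proposition~1.5.9a]{BGT}. So $D_2+D_3=o(M(x))$. Also
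\[
D_1=M(x/2)+O\Big(\frac1x\int_{(0,x]}t^2\,d\nu(t)\Big)\sim M(x),
\]
because $x^{-1}\int_{(0,x]}t^2d\nu\le\varepsilon M(x)+M(x)-M(\varepsilon x)$ for every $\varepsilon\in(0,1)$. This proves (1).

Let $\alpha<1$. Then $\ell\to\infty$, so $\eta'$ and any bounded range of $t$ contribute $o(\ell(x))$. By Potter's bounds, $D_1/\ell(x)\to\int_0^{1/2}s^{-\alpha}(1-s)^{-1}ds$. Altogether
\[
\frac{D(x)}{\ell(x)}\to\mathrm{p.v.}\!\int_0^\infty\frac{s^{-\alpha}}{1-s}\,ds=-\pi\cot(\pi\alpha).
\]
Since $\ell f\sim\alpha^2\ov\nu^{\,2}$, this proves (2).
\end{proof}

\begin{example}
The condition on $f'$ in Corollary~\ref{cor:second}(2) cannot be replaced by monotonicity. Let $0<\alpha<1$, and let $\mu$ be free regular with L\'evy density
\[
f(t)=n^{-1}t^{-1-\alpha},\qquad e^{n^2}\le t<e^{(n+1)^2},\quad n\ge1 .
\]
This function is decreasing and regularly varying, so $p\sim f$ by Theorem~\ref{thm:rv}. As above, $D_1+D_3=O(\ell(x))$. At $x=e^{n^2}$, for $n\ge2$ and $0<y\le x/2$,
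\[
\ell(x-y)-\ell(x+y)=\frac{\ell(x)}{n-1}+O\Big(\frac{\ell(x)y}x\Big).
\]
So \eqref{eq:D2} gives $D_2\sim\ell(x)\log(x/\ell(x))/n\sim\alpha n\,\ell(x)$. By Theorem~\ref{thm:second}, along this sequence
\[
\frac{\ov\mu(x)-\ov\nu(x)}{\ov\nu(x)^2}\sim\alpha^3n\longrightarrow\infty .
\]
\end{example}

\section{Appendix}

The following description of $F$ is the only result from free probability, apart from \eqref{eq:LK}, that is used in Section~\ref{sec:main}. It originates in \citet{Bia}, \citet[Theorem~4.6]{BB} and \citet{Hua}. We state it in our notation, following \citet[Propositions~2.2--2.4 and the discussion around them]{BWZ}.

\begin{theorem}\label{thm:app}
Let $\mu$ be free infinitely divisible and not a point mass.
\begin{enumerate}
\item $F$ maps $\Cp$ conformally onto $\Omega=\{w\in\Cp:H(w)\in\Cp\}$, with inverse $H$. The two maps extend to mutually inverse continuous maps between $\Cp\cup\R$ and $\ov\Omega$.
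\item The function $v$ is continuous, $F(\R)=\partial\Omega=\{u+iv(u):u\in\R\}$, and $x\mapsto\Re F(x)$ is an increasing homeomorphism of $\R$.
\item On the complement of the real zero of $F$, if there is one, $\mu$ is absolutely continuous with density $\Im F(x)/(\pi|F(x)|^2)$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Arizmendi et~al.(2013)]{AHS}
O.~Arizmendi, T.~Hasebe and N.~Sakuma. On the law of free subordinators. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 10, 271--291, 2013.

\bibitem[Asmussen et~al.(2003)]{AFK}
S.~Asmussen, S.~Foss and D.~Korshunov. Asymptotics for sums of random variables with local subexponential behaviour. \emph{J. Theoret. Probab.} 16, 489--518, 2003.

\bibitem[Bai and Silverstein(1999)]{BS}
Z.~D. Bai and J.~W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27, 1536--1555, 1999.

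\bibitem[Belinschi and Bercovici(2005)]{BB}
S.~T. Belinschi and H.~Bercovici. Partially defined semigroups relative to multiplicative free convolution. \emph{Int. Math. Res. Not.} 2005, no.~2, 65--101.

\bibitem[Benaych-Georges(2006)]{BG}
F.~Benaych-Georges. Taylor expansions of $R$-transforms: application to supports and moments. \emph{Indiana Univ. Math. J.} 55, 465--481, 2006.

\bibitem[Bercovici and Voiculescu(1993)]{BV}
H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 733--773, 1993.

\bibitem[Bercovici et~al.(2018)]{BWZ}
H.~Bercovici, J.-C. Wang and P.~Zhong. Superconvergence to freely infinitely divisible distributions. \emph{Pacific J. Math.} 292, 2018. arXiv:1510.03393.

\bibitem[Biane(1997)]{Bia}
P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46, 705--718, 1997.

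\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Chakrabarty et~al.(2018)]{CCH}
A.~Chakrabarty, S.~Chakraborty and R.~S. Hazra. Regular variation and free regular infinitely divisible laws. arXiv:1804.07119, 2018.

\bibitem[Concetti et~al.(2025)]{CBG}
F.~Concetti, D.~Belius and G.~Genovese. Variational formula for the logarithmic potential of free additive convolutions. arXiv:2506.19064, 2025.

\bibitem[Embrechts et~al.(1979)]{EGV}
P.~Embrechts, C.~M. Goldie and N.~Veraverbeke. Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49, 335--347, 1979.

\bibitem[Haagerup and Thorbj{\o}rnsen(2014)]{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen. On the free gamma distributions. \emph{Indiana Univ. Math. J.} 63, 1159--1194, 2014.

\bibitem[Hasebe and Ueda(2023)]{HU}
T.~Hasebe and Y.~Ueda. On the free L\'evy measure of the normal distribution. arXiv:2303.13926, 2023.

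\bibitem[Hazra and Maulik(2013)]{HM}
R.~S. Hazra and K.~Maulik. Free subexponentiality. \emph{Ann. Probab.} 41, 961--988, 2013.

\bibitem[Huang(2012)]{Hua}
H.-W. Huang. Supports, regularity, and $\boxplus$-infinite divisibility for measures of the form $(\mu^{\boxplus p})^{\uplus q}$. Preprint, 2012.

\bibitem[Kitagawa(2026)]{Kit}
Y.~Kitagawa. Integrability of freely infinitely divisible distributions and L\'evy measures. arXiv:2608.12188, 2026.

\bibitem[Matsui(2023)]{Mat}
M.~Matsui. Subexponentiality of densities of infinitely divisible distributions. \emph{Electron. J. Probab.} 28, 1--29, 2023.

\bibitem[Matsui and Watanabe(2023)]{MW}
M.~Matsui and T.~Watanabe. Local subexponentiality and infinitely divisible distributions. arXiv:2302.07487, 2023.

\bibitem[Omey and Willekens(1986)]{OW}
E.~Omey and E.~Willekens. Second order behaviour of the tail of a subordinated probability distribution. \emph{Stochastic Process. Appl.} 21, 339--353, 1986.

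\bibitem[Silverstein and Choi(1995)]{SC}
J.~W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 295--309, 1995.

\bibitem[Watanabe(2020)]{Wat}
T.~Watanabe. Second order subexponentiality and infinite divisibility. arXiv:2001.10671, 2020.

\end{thebibliography}
\end{document}
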